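# A Structure Theorem for Induction with Stochastic Laws

Claude

*Autonomous unpublished manuscript*

Pomatto and Sandroni showed that, for countably many deterministic laws, a coherent view of the world is inductive exactly when it is σ-additive on a particular algebra. They asked for such an algebra when laws are stochastic. This article answers the question for finitely additive priors over an arbitrary class of binary processes, with countably many laws of positive prior probability. An algebra that serves for all priors exists if and only if a single event separates the laws from all their rivals, in a sense made precise below. For ergodic laws among stationary processes the algebra can be taken countable. When the laws are all the computable processes, there is none. In every case, a view's degree of skepticism equals its smallest failure of σ-additivity over an explicit family of algebras.

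**1. Introduction.** This article asks which axiom on subjective probability expresses confidence in induction when the laws of nature may involve chance.

For deterministic laws the answer is known. Pomatto and Sandroni (2018) consider an agent who observes 0s and 1s and regards countably many infinite sequences as laws. The agent may retain a doubt that any law is at work (Hume's skepticism) or a doubt about which law it is (Goodman's skepticism). Their Structure Theorem says that both doubts vanish if and only if the agent's probability is σ-additive on the algebra generated by the finite histories and the individual laws. In their last section they pose the problem of finding an algebra with the same property for stochastic laws.

We consider an agent, Ann, who has a finitely additive prior over an arbitrary class of processes. Countably many of them are laws, and each law has positive prior probability. We extend the two notions of induction to this setting. Together they are equivalent to the conclusion of the theorem of Blackwell and Dubins (1962), which is the benchmark Pomatto and Sandroni point to: under each law, Ann's forecasts of the entire future become correct.

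Our first result, the Stochastic Structure Theorem, replaces the individual lawful sequences by countably many closed sets that together carry the laws. Each such choice generates an algebra. Ann's long-run forecast error, suitably averaged, is exactly the smallest amount by which σ-additivity fails on one of these algebras. In particular, she is inductive if and only if she is σ-additive on one of them.

That algebra may depend on her prior, whereas an axiom should not. Our main result, the Demarcation Theorem, determines when the dependence can be removed. The class of processes gives rise to a set of *rivals*, each of which can be told apart from the laws by some event. One algebra serves for all priors if and only if one event serves for all rivals. If there is such an event, it yields the algebra explicitly. If there is none, induction is not characterized by any family of continuity axioms, including σ-additivity on any algebra of hypotheses about the process.

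Both cases occur among familiar models. If the processes are stationary and the laws are ergodic, the algebra is generated by the finite histories and one closed set for each law. The same proof covers deterministic laws and returns the original theorem. But if every finite history is compatible with a deterministic law, as Pomatto and Sandroni assume, then adding a fair coin to the laws leaves no algebra at all.

The article belongs to the debate on Bayesian orgulity begun by Belot (2013). Failures of convergence under finite additivity are studied by Kelly (1996), Elga (2016), and Gong et al. (2021). Nielsen (2021) proposed a characterization of almost-uniform convergence to the truth. Khan, Pedersen, and Stinchcombe (2026) showed that his conditions are necessary but not sufficient, and Li (2026) separated two further modes of convergence. These last three papers assess convergence by the agent's own probability, while we assess it under each law.

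For stochastic processes the closest work is Pomatto, Al-Najjar, and Sandroni (2014). They show that a finitely additive probability merges with every probability absolutely continuous with respect to it if and only if it is an extreme extension of its restriction to finite histories. That result neither singles out a class of laws nor provides an algebra. From it, and from Pomatto and Sandroni (2018), we take the device of comparing a view with the σ-additive probability that agrees with it on finite histories. Two other tools are adapted from earlier work. Lemma 1 is a form of the decomposition of Yosida and Hewitt (1952). Lemma 4 is a version of the separation results of Rainwater (1969), Mokobodzki (see Talagrand 1981), and Preiss (2026).

**2. Basic Concepts and Results**

*2.1. Processes and Coherence.* Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, with the product topology. The *finite history* $\omega^t$ consists of the paths that agree with $\omega$ in the first $t$ periods. Let $\mathcal F$ be the algebra generated by the finite histories and $\mathcal B$ the Borel σ-algebra, whose members are *events*. A *process* is a σ-additive probability on $\mathcal B$. The set $\Delta$ of processes carries the topology of convergence on each set in $\mathcal F$, which is the usual weak topology.

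A *model* consists of a set $\mathcal M\subseteq\Delta$ of processes that Ann regards as possible and a subset $A\subseteq\mathcal M$ of *laws*. No regularity is required of $\mathcal M$.

> **Assumption 1.** $A$ is nonempty and countable.

A *prior* is a finitely additive probability $\lambda$ on the subsets of $\mathcal M$ that satisfies the next assumption.

> **Assumption 2.** $\lambda(\{\theta\})>0$ for every $\theta\in A$.

A prior determines a *view*, the finitely additive probability

$$P_\lambda(E)=\int_{\mathcal M}\mu(E)\,d\lambda(\mu),\qquad E\in\mathcal B. \tag{1}$$

When $\mathcal M=A$, Ann has a prior over countably many processes, as in the problem posed by Pomatto and Sandroni. When $\mathcal M$ is large, she may combine the laws with any coherent belief.

> **Remark 1.** If $\mathcal M$ contains all point masses, the views are exactly the finitely additive probabilities $P$ on $\mathcal B$ such that, for every law $\theta$, $P\ge c_\theta\theta$ for some $c_\theta>0$.

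Thus the deterministic framework is the case in which $\mathcal M$ is the set of point masses.

Fix positive weights $w_\theta$, $\theta\in A$, that sum to 1. Let $\lambda_0$ be the σ-additive prior with these weights, and let $m=\sum_\theta w_\theta\theta$ be its view. Unless qualified, "almost surely" refers to $m$, and so means almost surely under every law. A *support* is an event $S$ with $m(S)=1$. None of the definitions below depends on the weights.

*2.2. Induction under Stochastic Laws.* Write $\|Q-Q'\|=\sup_{E\in\mathcal B}|Q(E)-Q'(E)|$. By assumption 2, the conditional probabilities below are almost surely well defined.

> **Definition 1.** A view $P$ is *inductive in the sense of Hume* if, for every support $S$, $P(S|\omega^t)\to1$ almost surely.

On lawful data, Ann comes to accept each claim of which all the laws are certain.

> **Definition 2.** A view $P$ is *inductive in the sense of Goodman* if there is a support $S$ such that, for every law $\theta$,
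> $$\|P(\cdot\,|S\cap\omega^t)-\theta(\cdot\,|\omega^t)\|\to0\qquad\theta\text{-almost surely.}$$

Once a suitable claim of that kind is granted, Ann learns to forecast as the true law does. The definition is stated for forecasts because distinct laws may agree about everything after some period.

> **Definition 3.** A view is *inductive* if it satisfies definitions 1 and 2. A prior is inductive if its view is.

If the laws are point masses, the set of lawful paths is the smallest support, and these definitions reduce to those of Pomatto and Sandroni. In general we have the following equivalence.

> **Remark 2.** For a view $P$, the following are equivalent:
>
> (a) $P$ is inductive.
>
> (b) For every law $\theta$, $\|P(\cdot\,|\omega^t)-\theta(\cdot\,|\omega^t)\|\to0$, $\theta$-almost surely.
>
> (c) For every closed set $C$, $P(C|\omega^t)\to1$ for almost every $\omega\in C$.

A closed set is a hypothesis that, if false, is refuted in finite time. So (c) says that lawful data confirm each true universal hypothesis.

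**3. Skepticism and the Failure of σ-Additivity.** We use two known results, stated as propositions. For a finite measure $\mu$, write its Lebesgue decomposition as

$$\mu=(D\mu)\,m+\mu^\perp ,$$

where $D\mu$ is a density and $\mu^\perp$ is singular with respect to $m$.

> **Proposition 1.** For every finite measure $\mu$ on $\mathcal B$, $\mu(\omega^t)/m(\omega^t)\to D\mu(\omega)$ almost surely.

This is Lévy's martingale theorem, applied to the densities of $\mu$ and $m$ with respect to $\mu+m$.

> **Proposition 2** (Blackwell and Dubins 1962). If $\theta$ and $\nu$ are processes and $\theta\ll\nu$, then $\|\nu(\cdot\,|\omega^t)-\theta(\cdot\,|\omega^t)\|\to0$, $\theta$-almost surely.

Without σ-additivity the forecast error need not vanish, but it still converges.

> **Remark 3.** For every view $P$ there is a Borel function $e_P:\Omega\to[0,1]$ such that, for every law $\theta$, $\|P(\cdot\,|\omega^t)-\theta(\cdot\,|\omega^t)\|\to e_P(\omega)$, $\theta$-almost surely.

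Let $P^\sigma$ be the unique process that agrees with $P$ on $\mathcal F$. We average the limiting error over the part of $P^\sigma$ that is absolutely continuous with respect to $m$.

> **Definition 4.** The *degree of skepticism* of $P$ is $\kappa(P)=\int e_P\,DP^\sigma\,dm$. The *defect* of $P$ on an algebra $\mathcal A\subseteq\mathcal B$ is
> $$d(P,\mathcal A)=\sup\Big\{\lim_j P(E_j):E_j\in\mathcal A,\ E_j\downarrow\varnothing\Big\}.$$

The defect is zero exactly when $P$ is σ-additive on $\mathcal A$. By lemma 2 in the appendix, the degree of skepticism is zero exactly when $P$ is inductive.

> **Definition 5.** A *cover* is a countable family $\mathcal K$ of closed sets whose union is a support. The algebra $\Sigma(\mathcal K)$ is generated by the finite histories and the Borel subsets of the members of $\mathcal K$.

By inner regularity, every support contains a cover. For deterministic laws the singletons of lawful paths form a cover, and $\Sigma(\mathcal K)$ is then the algebra $\bar\Sigma$ of Pomatto and Sandroni.

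> **The Stochastic Structure Theorem.** In every model and for every view $P$,
> $$\kappa(P)=\min_{\mathcal K}\,d\big(P,\Sigma(\mathcal K)\big),$$
> where the minimum is over all covers. In particular, $P$ is inductive if and only if it is σ-additive on $\Sigma(\mathcal K)$ for some cover $\mathcal K$.

For a closed set $C$, let $C^t=\bigcup_{\omega\in C}\omega^t$. The event $C^t\setminus C$ says that $C$ is false but unrefuted at time $t$, and these events decrease to the empty set. The proof shows that, whatever the cover, a skeptic keeps positive probability on them for some closed $C$ in its algebra. Any other failure of σ-additivity is harmless and can be left out by choosing the cover well.

**4. The Axiomatization of Stochastic Induction.** We now ask when one algebra serves for all priors. The answer is a condition on the model that mentions only σ-additive processes.

> **Definition 6.** A process $\mu$ is a *regular limit* if there are finite mixtures $\nu_n$ of members of $\mathcal M$ such that $\nu_n\to\mu$ and $D\nu_n\to D\mu$ in $m$-probability. A *rival* is the singular part $\mu^\perp$ of a regular limit $\mu$.

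By proposition 1, a regular limit is approximated both in its probabilities for finite histories and in its long-run likelihood ratio against the laws. Every member of $\mathcal M$ is a regular limit. By definition, each rival vanishes on some support, but that support may vary with the rival.

> **Definition 7.** A support $S$ *demarcates* the model if $\rho(S)=0$ for every rival $\rho$. The model is *demarcated* if some support demarcates it.

We also allow axioms more general than σ-additivity. A *continuity axiom* is a decreasing sequence of functions $\varphi_j:\mathcal M\to[0,1]$, and a prior $\lambda$ *satisfies* it if $\int\varphi_j\,d\lambda\to0$. Taking $\varphi_j(\mu)=\mu(E_j)$ with $E_j\downarrow\varnothing$ shows that σ-additivity of the view on an algebra of events is a family of continuity axioms. So is σ-additivity of the prior on an algebra of subsets of $\mathcal M$. So is σ-additivity of the joint distribution of process and path on an algebra of subsets of $\mathcal M\times\Omega$ with Borel sections.

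> **The Demarcation Theorem.** For every model, the following are equivalent:
>
> (i) The model is demarcated.
>
> (ii) There is a cover $\mathcal K$ such that a view is inductive if and only if it is σ-additive on $\Sigma(\mathcal K)$.
>
> (iii) There is an algebra of events such that a view is inductive if and only if it is σ-additive on that algebra.
>
> (iv) There is a family of continuity axioms such that a prior is inductive if and only if it satisfies all of them.
>
> If $S$ demarcates the model, every cover whose union is contained in $S$ serves in (ii). If the model is not demarcated, some noninductive prior satisfies every continuity axiom that all inductive priors satisfy.

An example conveys the intuition for the negative part. Let the laws be the fair coin and the eventually constant paths. For a path $x$, Ann may suspect that the data will follow $x$ for an indefinitely long time and then become constant. If $x$ is not itself a law, this suspicion is harmless, since lawful data almost surely depart from $x$. Now let $x$ be drawn by the coin. The suspicion becomes that the data will look like coin tosses for an indefinitely long time and then become constant, and no run of tosses dispels it. An axiom for induction must forbid the second suspicion while permitting all those of the first kind. By a compactness argument, no continuity axiom does so.

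Offering Ann a countable choice of algebras does not help.

> **Remark 4.** If the model is not demarcated, there is no sequence of families of continuity axioms such that a prior is inductive exactly when it satisfies at least one of the families.

So the equivalence in the Stochastic Structure Theorem requires either one cover or uncountably many.

**5. Ergodic Laws and Computable Laws.** We apply these results in two settings. In the *unrestricted setting*, $\mathcal M$ is any set of processes, and the *pure* processes are the point masses. If $\eta$ is the point mass at $\omega$, put $S_\eta=\{\omega\}$. In the *stationary setting*, every member of $\mathcal M$ is stationary, and the *pure* processes are the stationary ergodic ones. Here $S_\eta$ is the set of paths on which every finite word has limiting frequency equal to its probability under $\eta$. In both settings the sets $S_\eta$ are disjoint events, and $\eta(S_\eta)=1$.

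> **The Ergodic Structure Theorem.** In either setting, suppose that every law is pure. For each law $\theta$ choose a closed set $K_\theta\subseteq S_\theta$ with $\theta(K_\theta)>0$, and let $\Sigma^*$ be the countable algebra generated by these sets and the finite histories. Then a view is inductive if and only if it is σ-additive on $\Sigma^*$.

In the unrestricted setting $\Sigma^*=\bar\Sigma$, and we recover the Structure Theorem. (To apply this to a probability given on another algebra, restrict it to the algebra generated by $\bar\Sigma$ and the set of lawful paths, extend it to $\mathcal B$, and use remark 1.) The stationary setting is new. It includes any countable family of coins or of stationary ergodic Markov chains. One may take $K_\theta$ to say that the frequencies approach those of $\theta$ no more slowly than a prescribed schedule.

If all members of $\mathcal M$ are ergodic, the proof also gives the limiting posterior probability of the true law:

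$$\frac{\lambda(\{\theta\})\,\theta(\omega^t)}{P(\omega^t)}\ \longrightarrow\ \frac{P(K_\theta)}{\lim_s P(K_\theta^s)}\qquad\theta\text{-almost surely.} \tag{2}$$

In rich models, purity can be relaxed only slightly.

> **The Impossibility Theorem.** In either setting, suppose that every pure process is a limit of pure members of $\mathcal M$. Then the model is demarcated if and only if every law is a countable mixture of pure processes. If some law is not such a mixture, no algebra of events and no family of continuity axioms characterizes induction.

In the unrestricted setting, the hypothesis holds whenever every finite history is compatible with a deterministic law. This is part of assumption 3 in Pomatto and Sandroni (2018). Under it, an algebra exists exactly when all the laws are discrete. In particular, none exists when the laws are the computable processes, since these include the eventually constant paths and the fair coin.

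For a stationary example, let $\mathcal M=A$ consist of the stationary Markov chains of all finite orders with positive rational transition probabilities. They are ergodic, so a countable algebra characterizes induction. They are also dense among the stationary processes. Hence no algebra does so once Laplace's uniform mixture of coins is added as a further law.

**6. Extensions.** The algebra $\bar\Sigma$ is countable, and so is $\Sigma^*$, but $\Sigma(\mathcal K)$ usually is not. This cannot be avoided in general.

> **Remark 5.** There is a demarcated model with $\mathcal M=A$ in which no countable algebra of events characterizes induction.

We have not determined which demarcated models admit a countable algebra. Our proofs apply unchanged to any finite set of outcomes. They do not cover infinitely many outcomes, for which $P^\sigma$ need not exist, or laws that have prior probability zero.

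## Appendix

**Preliminaries.** A *charge* is a finitely additive function $R:\mathcal B\to[0,\infty)$. Since the members of $\mathcal F$ are compact and open, $R$ is σ-additive on $\mathcal F$. So a unique measure $R^\sigma$ agrees with $R$ on $\mathcal F$. Every open set $U$ is an increasing union of members of $\mathcal F$, and therefore

$$R(U)\ge R^\sigma(U). \tag{A1}$$

A charge $W$ is *thin* if there are events $B_n$ with $m(B_n)\to0$ and $W(B_n^c)=0$ for all $n$.

> **Lemma 1.** Every charge has a unique decomposition $R=\ell_R\,m+W_R$ with $\ell_R\in L^1(m)$ nonnegative and $W_R$ thin. If $f\ge0$ and $fm\le R$, then $f\le\ell_R$ almost surely.

*Proof.* Let $s=\inf_{\varepsilon>0}\sup\{R(E):m(E)\le\varepsilon\}$. Choose $E_n$ with $m(E_n)\le2^{-n}$ and $R(E_n)\ge s-1/n$, and put $B_n=\bigcup_{k\ge n}E_k$. Then $m(B_n)\to0$ and $R(B_n)\downarrow s$. The charge $W(E)=\lim_nR(E\cap B_n)$ is thin and has mass $s$. Let $L=R-W$, which is a charge. Whenever $m(G_n)\to0$,

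$$L(G_n)\le L(G_n\cup B_n)=R(G_n\cup B_n)-s\to0.$$

So $L$ is σ-additive and absolutely continuous with respect to $m$, and it has a density.

In any decomposition $R=\ell m+W$ with $W$ thin, $R$ and $\ell m$ agree on the subsets of each $B_n^c$, where the $B_n$ witness thinness. Hence $fm\le R$ implies $f\le\ell$ almost surely. This also gives uniqueness. QED

For any charge define

$$\kappa(R)=\int DW_R^\sigma\,dm=\int(DR^\sigma-\ell_R)\,dm. \tag{A2}$$

Sums and nonnegative multiples of thin charges are thin. So $\kappa$ is additive and positively homogeneous. Also $0\le\kappa(R)\le R(\Omega)$, and $\kappa(m)=0$. The next lemma proves remark 3 and shows that (A2) agrees with definition 4 on views.

> **Lemma 2.** For a view $P$, $\ell_P>0$ almost surely, and remark 3 holds with $e_P=1-\ell_P/DP^\sigma$. Each condition in remark 2 is equivalent to $\kappa(P)=0$.

*Proof.* Write $L=\ell_Pm$ and $W=W_P$, and let $B_n$ witness that $W$ is thin. Since $P\ge\lambda(\{\theta\})\theta$, lemma 1 gives $\ell_P\ge\lambda(\{\theta\})D\theta$ for every law. As $\sum_\theta w_\theta D\theta=1$, we get $DP^\sigma\ge\ell_P>0$ almost surely. In particular, $\theta\ll L$ for every law.

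Let $h$ be a finite history with $\theta(h)>0$, and let $\alpha=L(h)/P(h)$. Then

$$P(E|h)-\theta(E|h)=\alpha\big[L(E|h)-\theta(E|h)\big]+\Big[\frac{W(E\cap h)}{P(h)}-(1-\alpha)\theta(E|h)\Big].$$

The last bracket is a difference of two numbers in $[0,1-\alpha]$. Moreover, $P(B_n|h)\ge1-\alpha$ for all $n$, while $\theta(B_n|h)\to0$. Thus

$$1-\alpha\ \le\ \|P(\cdot\,|h)-\theta(\cdot\,|h)\|\ \le\ 1-\alpha+\|L(\cdot\,|h)-\theta(\cdot\,|h)\|.$$

Take $h=\omega^t$. Then, $\theta$-almost surely, $\alpha\to\ell_P/DP^\sigma$ by proposition 1, and the last norm vanishes by proposition 2. This proves the formula for $e_P$. By (A2), condition (b) of remark 2 is equivalent to $\kappa(P)=0$.

Condition (b) implies definition 1 because $\theta(S|\omega^t)=1$ for every support $S$. It implies definition 2 with $S=\Omega$. Conversely, (a) implies (b) because

$$\|P(\cdot\,|\omega^t)-P(\cdot\,|S\cap\omega^t)\|\le1-P(S|\omega^t).$$

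Condition (b) implies (c) by Lévy's theorem applied to each law. Finally, assume (c), and let $C$ be a closed set disjoint from some $B_n$. Then $W(C)=0$, so

$$P(C|\omega^t)\le L(\omega^t)/P(\omega^t)\to1-e_P(\omega)$$

almost surely. Hence $e_P=0$ almost surely on $C$. By inner regularity, $m(C)$ can be arbitrarily close to 1, and (b) follows. QED

**Proof of the Stochastic Structure Theorem.** The measure $(P^\sigma)^\perp$ vanishes on some support, and that support contains a cover. So the theorem follows from lemma 2 and the next lemma.

> **Lemma 3.** For every view $P$ and cover $\mathcal K$, $d(P,\Sigma(\mathcal K))\ge\kappa(P)$. Equality holds if $(P^\sigma)^\perp$ vanishes on the union of $\mathcal K$.

*Proof.* Keep the notation $L,W,B_n$. Enumerate $\mathcal K$, with repetitions if it is finite, and let $C_N$ be the union of its first $N$ members.

Fix $\varepsilon>0$. For large $N$ and $n$, the integral of $DW^\sigma$ over $C_N\setminus B_n$ exceeds $\kappa(P)-\varepsilon$. By inner regularity, so does its integral over some closed set $C\subseteq C_N\setminus B_n$. Then $C\in\Sigma(\mathcal K)$ and $W(C)=0$. The sets $C^t\setminus C$ belong to $\Sigma(\mathcal K)$ and decrease to $\varnothing$, while

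$$P(C^t\setminus C)\ge W(C^t)=W^\sigma(C^t)\ge\int_CDW^\sigma\,dm>\kappa(P)-\varepsilon.$$

This proves the inequality.

Now let $\rho=(P^\sigma)^\perp=(W^\sigma)^\perp$, and suppose $\rho(C_N)=0$ for all $N$. Every $E\in\Sigma(\mathcal K)$ satisfies $E\setminus C_N=F\setminus C_N$ for some $F\in\mathcal F$ and some $N$, because the events with this property form an algebra containing the generators. The set $F\setminus C_N$ is open, so (A1) gives

$$W(E)\ge W(F\setminus C_N)\ge W^\sigma(F\setminus C_N)\ge\rho(F\setminus C_N)=\rho(E).$$

Apply this to $E^c$ and use $W(\Omega)=\kappa(P)+\rho(\Omega)$. We obtain

$$P(E)\le L(E)+\rho(E)+\kappa(P)\qquad\text{for all }E\in\Sigma(\mathcal K).$$

Since $L$ and $\rho$ are σ-additive, $d(P,\Sigma(\mathcal K))\le\kappa(P)$. QED

**Proof of the Demarcation Theorem.** The implications from (ii) to (iii) and from (iii) to (iv) are immediate. We prove the two final assertions of the theorem, which give the implications from (i) to (ii) and from (iv) to (i).

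*Demarcated models.* Let $S$ demarcate the model, and let $\mathcal K$ be a cover with union contained in $S$. By lemmas 2 and 3, a view that is σ-additive on $\Sigma(\mathcal K)$ is inductive.

Conversely, let $P=P_\lambda$ be inductive, so that $\ell_P=DP^\sigma$. It suffices to show that $P^\sigma$ is a regular limit. For then $(P^\sigma)^\perp(S)=0$, and lemma 3 gives $d(P,\Sigma(\mathcal K))=\kappa(P)=0$.

Let $B_n$ witness that $W_P$ is thin. Fix $n$, put $G_n=S\setminus B_n$, and let $H_n$ be the set of histories of length $n$. In the Banach space $L^1(m)\times\mathbb R^{H_n}$ consider the points

$$y_\mu=\big(1_{G_n}D\mu,\ (\mu(h))_{h\in H_n}\big)\quad(\mu\in\mathcal M),\qquad y=\big(1_{G_n}\ell_P,\ (P(h))_{h\in H_n}\big).$$

A continuous linear functional on this space has the form $\Phi(f,z)=\int gf\,dm+\sum_hc_hz_h$, with $g$ bounded and Borel. Put $u=g1_{G_n}+\sum_hc_h1_h$.

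Each $\mu\in\mathcal M$ is a regular limit, so $\mu^\perp(S)=0$ and $\Phi(y_\mu)=\int u\,d\mu$. Since $W_P(G_n)=0$, we also have $\Phi(y)=\int u\,dP$. Equation (1) extends to bounded Borel functions by uniform approximation. Therefore

$$\Phi(y)=\int_{\mathcal M}\Phi(y_\mu)\,d\lambda(\mu)\le\sup_{\mu\in\mathcal M}\Phi(y_\mu).$$

By the Hahn-Banach theorem, $y$ lies in the norm-closed convex hull of the points $y_\mu$. As $D$ is affine, some finite mixture $\nu_n$ satisfies

$$\int_{G_n}|D\nu_n-\ell_P|\,dm+\sum_{h\in H_n}|\nu_n(h)-P(h)|<\frac1n.$$

Since $m(G_n)\to1$, it follows that $\nu_n\to P^\sigma$ and that $D\nu_n\to\ell_P=DP^\sigma$ in probability, as required.

*Models that are not demarcated.* We first find a compact family of rivals with a mixture that is not singular. Let $\Delta_{\le}$ be the compact metrizable space of measures on $\mathcal B$ of mass at most 1, with the weak topology. Let $L^0(m)$ be the Polish space of random variables under convergence in probability. In the Polish space $X=\Delta\times\Delta_\le\times L^0(m)$, let

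$$Y=\{(\mu,\mu^\perp,D\mu):\mu\text{ is a regular limit}\}.$$

Write $\mu_x$ and $\rho_x$ for the first two coordinates of $x\in X$.

> **Lemma 4.** If the model is not demarcated, there are a compact set $T\subseteq Y$ and a Borel probability $\pi$ on $T$ such that $\bar\rho=\int\rho_x\,d\pi(x)$ is not singular with respect to $m$.

*Proof.* We use Choquet's theorem in the following form (Kechris 1995, 30.1 and 30.13). Let $\gamma$ be a finite, nonnegative, monotone function on the subsets of a Polish space. Suppose that it is continuous along increasing sequences, and that every compact $K$ with $\gamma(K)<r$ has an open neighborhood $U$ with $\gamma(U)<r$. Then the value of $\gamma$ on any Borel set is the supremum of its values on the compact subsets of that set.

The set $Y$ is Borel. Indeed, by proposition 1, $\mu\mapsto D\mu$ is a pointwise limit of continuous maps from $\Delta$ to $L^0(m)$, and so is Borel. The map $\mu\mapsto\mu^\perp$ is Borel because, for $F\in\mathcal F$,

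$$\mu^\perp(F)=\mu(F)-\sup_k\int_F\min(D\mu,k)\,dm.$$

The regular limits are the processes $\mu$ for which $(\mu,D\mu)$ lies in the closure of $\{(\nu,D\nu):\nu\text{ is a finite mixture}\}$. So they form a Borel set, and $Y$ is the graph of a Borel map on that set.

For $Z\subseteq X$ define

$$\gamma(Z)=\inf_f\Big[\int f\,dm+\sup_{x\in Z}\int(1-f)\,d\rho_x\Big],$$

where $f$ ranges over the Borel functions from $\Omega$ to $[0,1]$ and $\sup\varnothing=0$. This function is monotone and takes values in $[0,1]$.

Let $Z_n\uparrow Z$ and $c=\lim\gamma(Z_n)$. Choose $f_n$ such that the numbers $a_n=\int f_n\,dm$ and $b_n=\sup_{x\in Z_n}\int(1-f_n)\,d\rho_x$ satisfy $a_n+b_n\le c+1/n$. Passing to a subsequence, assume that $a_n\to a$, that $b_n\to b$, and that $f_n$ converges weakly in $L^2(m)$. By Mazur's lemma, there are finite convex combinations $g_n$ of $f_n,f_{n+1},\dots$ that converge almost surely. Let $f=\limsup g_n$, defined on every path. Then $\int f\,dm=a$. For $x\in Z$, Fatou's lemma gives

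$$\int(1-f)\,d\rho_x\le\liminf_n\int(1-g_n)\,d\rho_x\le b.$$

Hence $\gamma(Z)\le a+b\le c$, which is continuity along increasing sequences.

Next, given $Z$, $f$, and $\varepsilon>0$, let $b=\sup_{x\in Z}\int(1-f)\,d\rho_x$. By the Vitali-Carathéodory theorem, there is a lower semicontinuous $g$ with $f\le g\le1$ and $\int g\,dm\le\int f\,dm+\varepsilon$. The set $U=\{x:\int(1-g)\,d\rho_x<b+\varepsilon\}$ is open, contains $Z$, and satisfies $\gamma(U)\le\int f\,dm+b+2\varepsilon$. So Choquet's theorem applies.

Suppose $\gamma(Y)=0$. Choose $f_n$ with $\int f_n\,dm\le2^{-n}$ and $\int(1-f_n)\,d\rho\le2^{-n}$ for every rival $\rho$. Then $S=\{\sum_nf_n<\infty\}$ is a support. Every rival is carried by $\{\sum_n(1-f_n)<\infty\}$, which is disjoint from $S$. This would demarcate the model. Hence $\gamma(Y)>0$, and $\gamma(T)>0$ for some compact $T\subseteq Y$.

For continuous $f:\Omega\to[0,1]$ and Borel probabilities $\pi$ on $T$, put

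$$\Psi(f,\pi)=\int f\,dm+\int_T\int(1-f)\,d\rho_x\,d\pi(x).$$

This function is affine and continuous in each variable, both domains are convex, and the second is weakly compact. The minimax theorem (Sion 1958) gives

$$\sup_\pi\inf_f\Psi=\inf_f\sup_\pi\Psi\ge\gamma(T)>0.$$

Choose $\pi$ with $\inf_f\Psi(f,\pi)>0$. If $\bar\rho$ were carried by an $m$-null event, approximating that event by members of $\mathcal F$ under the measure $m+\bar\rho$ would make this infimum zero. QED

Fix $T$ and $\pi$ as in lemma 4, and put $\bar\mu=\int\mu_x\,d\pi(x)$. Call any finitely additive probability on the subsets of $\mathcal M$ a *weighting*, whether or not it satisfies assumption 2. Equation (1) assigns a charge to each weighting. Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on the positive integers. If the $\lambda_n$ are weightings, then so is their setwise limit $\operatorname{Lim}\lambda_n$, and integrals of bounded functions commute with $\operatorname{Lim}$.

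*Step 1: A noninductive prior.* Choose probabilities $\pi_n$ on finite sets $T_n\subseteq T$ such that $\pi_n\to\pi$ weakly. For $x\in T_n$, the process $\mu_x$ is a regular limit. So there is a finitely supported weighting $\lambda_{x,n}$ whose mixture $\nu_{x,n}$ satisfies

$$\sum_{h\in H_n}|\nu_{x,n}(h)-\mu_x(h)|\le\frac1n,\qquad m\Big(|D\nu_{x,n}-D\mu_x|>\frac1n\Big)\le\frac{2^{-n}}{|T_n|}. \tag{A3}$$

Let $\lambda_n=\sum_{x\in T_n}\pi_n(\{x\})\lambda_{x,n}$ and $\lambda_\infty=\operatorname{Lim}\lambda_n$. Let $R$ be the charge of $\lambda_\infty$. For $F\in\mathcal F$, the functions $x\mapsto\mu_x(F)$ and $x\mapsto\rho_x(F)$ are continuous. In particular, (A3) gives $R(F)=\bar\mu(F)$.

Let $N_n$ be the union, over $x\in T_n$, of the exceptional events in (A3) and of $m$-null events carrying the measures $\nu_{x,n}^\perp$. Then $m(N_n)\le2^{-n}$. Put $V_k=\bigcup_{n\ge k}N_n$. For $n\ge k$, $x\in T_n$, and $F\in\mathcal F$,

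$$\nu_{x,n}(F\setminus V_k)\le\int_FD\mu_x\,dm+\frac1n=\mu_x(F)-\rho_x(F)+\frac1n.$$

Average with respect to $\pi_n$ and take $\operatorname{Lim}$. This yields

$$\int_{F\setminus V_k}\ell_R\,dm\le R(F\setminus V_k)\le\bar\mu(F)-\bar\rho(F)=R(F)-\bar\rho(F).$$

Letting $k\to\infty$ gives $W_R(F)\ge\bar\rho(F)$ for all $F\in\mathcal F$. An inequality between finite measures on $\mathcal F$ extends to $\mathcal B$, so $W_R^\sigma\ge\bar\rho$. Hence $\kappa(R)\ge\int D\bar\rho\,dm>0$. Therefore

$$\lambda^*=\tfrac12\lambda_0+\tfrac12\lambda_\infty$$

is a prior, and it is not inductive.

*Step 2: Every continuity axiom violated by $\lambda^*$ is violated by an inductive prior.* Let $\lambda^*$ violate $(\varphi_j)$. The prior $\lambda_0$ is inductive, so we are done if it violates the axiom. Otherwise there is $c>0$ such that $\int\varphi_j\,d\lambda_\infty>c$ for all $j$. For each $j$, infinitely many $n$ then satisfy $\int\varphi_j\,d\lambda_n>c$. So we can choose $n_j\ge j$ and $x_j\in T_{n_j}$ with

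$$\int\varphi_j\,d\lambda_{x_j,n_j}>c.$$

By compactness, a subsequence $x_{j_k}$ converges to some $x\in T$. Let $\lambda'_k$ and $\nu'_k$ be the weightings $\lambda_{x_j,n_j}$ and mixtures $\nu_{x_j,n_j}$ at $j=j_k$. By (A3) and convergence in $X$, we have $\nu'_k\to\mu_x$ and $D\nu'_k\to D\mu_x$ in probability.

Let $\lambda'=\operatorname{Lim}\lambda'_k$, with charge $R'$. Then $(R')^\sigma=\mu_x$. Fatou's lemma, which holds under convergence in probability, gives for every event $E$

$$R'(E)\ge\liminf_k\int_ED\nu'_k\,dm\ge\int_ED\mu_x\,dm.$$

By lemma 1, $\ell_{R'}\ge D\mu_x=D(R')^\sigma$. So $\kappa(R')=0$ by (A2), and the prior $\frac12\lambda_0+\frac12\lambda'$ is inductive.

Since the $\varphi_j$ decrease, $\int\varphi_j\,d\lambda'_k>c$ whenever $j_k\ge j$. Hence $\int\varphi_j\,d\lambda'\ge c$ for all $j$, and this inductive prior violates the axiom. QED

**Proof of the Ergodic Structure Theorem.** Let $\mathcal C$ be $\Delta$ in the unrestricted setting and the set of stationary processes in the stationary setting. It is closed and convex and contains $\mathcal M$. It also contains $P^\sigma$ for every view $P$, since stationarity consists of linear equations on $\mathcal F$, which (1) preserves.

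For $\mu\in\mathcal C$, pure $\eta$, and $E\in\mathcal B$,

$$\mu(E\cap S_\eta)=\mu(S_\eta)\,\eta(E). \tag{A4}$$

This is evident for point masses. In the stationary setting, let $h$ be a finite history and let $f_t(\omega)$ be the frequency of the corresponding word among the first $t$ starting positions of $\omega$. The set $S_\eta$ is shift invariant, so stationarity gives $\mu(h\cap S_\eta)=\int_{S_\eta}f_t\,d\mu$ for every $t$. By bounded convergence, the right side tends to $\mu(S_\eta)\eta(h)$. This proves (A4) for finite histories and hence for all events.

Let $P$ be a view, and put $a_\theta=P(S_\theta)$ and $b_\theta=P^\sigma(S_\theta)$. By (1) and (A4),

$$P(\cdot\cap S_\theta)=a_\theta\theta,\qquad P^\sigma(\cdot\cap S_\theta)=b_\theta\theta.$$

If $B_n$ witness that $W_P$ is thin, then $W_P(S_\theta)\le P(S_\theta\cap B_n)=a_\theta\theta(B_n)\to0$. So $\int_{S_\theta}\ell_P\,dm=a_\theta$. Since $\theta\ll m$, we also have $(P^\sigma)^\perp(S_\theta)=0$ and $\int_{S_\theta}DP^\sigma\,dm=b_\theta$. The sets $S_\theta$ are disjoint and their union $S$ is a support. Thus

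$$\kappa(P)=\sum_{\theta\in A}(b_\theta-a_\theta).$$

Moreover,

$$P(K_\theta)=a_\theta\,\theta(K_\theta),\qquad\lim_tP(K_\theta^t)=P^\sigma(K_\theta)=b_\theta\,\theta(K_\theta). \tag{A5}$$

If $P$ is σ-additive on $\Sigma^*$, the two quantities in (A5) are equal. Then $a_\theta=b_\theta$ for every law, and $P$ is inductive.

Conversely, let $P$ be inductive. Enlarge $\{K_\theta:\theta\in A\}$ to a cover $\mathcal K$ with union contained in $S$. Since $(P^\sigma)^\perp(S)=0$, lemma 3 shows that $P$ is σ-additive on $\Sigma(\mathcal K)$, which contains $\Sigma^*$.

Finally, if all members of $\mathcal M$ are ergodic, then $a_\theta=\lambda(\{\theta\})$. Proposition 1 gives $\theta(\omega^t)/P(\omega^t)\to1/b_\theta$, $\theta$-almost surely. So (2) follows from (A5). QED

**Proof of the Impossibility Theorem.** Suppose every law is a countable mixture of pure processes. Then $m=\sum_ic_i\eta_i$ with $c_i>0$ and the $\eta_i$ pure and distinct, and $S=\bigcup_iS_{\eta_i}$ is a support. Every regular limit $\mu$ belongs to $\mathcal C$. By (A4), its restriction to $S$ is $\sum_i\mu(S_{\eta_i})\eta_i$, which is absolutely continuous with respect to $m$. So $S$ demarcates the model.

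Conversely, let $S$ demarcate the model. Write $m=\int\eta\,d\tau(\eta)$, where $\tau$ is a Borel probability on the pure processes. This is trivial in the unrestricted setting and is the ergodic decomposition in the stationary one (Shields 1996, sec. I.4). For every pure $\eta$ we have $m(S_\eta)=\tau(\{\eta\})$.

Let $\eta$ be pure with $\tau(\{\eta\})=0$. Then $D\eta=0$ and $\eta^\perp=\eta$. Choose pure $\eta_n\in\mathcal M$ converging to $\eta$. Small neighborhoods of $\eta$ have small $\tau$-measure, so $m(S_{\eta_n})=\tau(\{\eta_n\})\to0$. Since $D\eta_n$ vanishes almost surely outside $S_{\eta_n}$, we have $D\eta_n\to0$ in probability. Thus $\eta$ is a regular limit and a rival, and $\eta(S)=0$.

Since $1=m(S)=\int\eta(S)\,d\tau(\eta)$, the measure $\tau$ is carried by its countably many atoms $\eta_i$. So $\bigcup_iS_{\eta_i}$ is a support. By (A4), every law $\theta$ equals $\sum_i\theta(S_{\eta_i})\eta_i$. The last assertion of the theorem follows from the Demarcation Theorem. QED

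**Proof of Other Results in the Text**

Remarks 2 and 3 are contained in lemma 2.

*Proof of Remark 1.* Every view satisfies $P_\lambda\ge\lambda(\{\theta\})\theta$. Conversely, averaging the inequalities $P\ge c_\theta\theta$ shows that $P-\sum_\theta w_\theta c_\theta\theta$ is a charge. By the Hahn-Banach theorem, it has a nonnegative finitely additive extension to all subsets of $\Omega$. Transfer this extension to $\mathcal M$ by identifying each path with its point mass, and add the weight $w_\theta c_\theta$ at each law $\theta$. The result is a prior with view $P$. QED

*Proof of Remark 4.* Suppose such families exist. The noninductive prior $\lambda^*$ violates some axiom in the $k$th family, for every $k$. By step 2, some inductive prior $\lambda^{(k)}$ violates the same axiom. Then $\lambda=\sum_{k\ge1}2^{-k}\lambda^{(k)}$ violates an axiom in every family. But additivity of $\kappa$ and the bound $\kappa(R)\le R(\Omega)$ give $\kappa(P_\lambda)\le2^{-n}$ for every $n$. So $\lambda$ is inductive, a contradiction. QED

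*Proof of Remark 5.* Let $\theta_0$ be the fair coin. Divide the periods into consecutive blocks, the $n$th of length $\lceil\log_2(n+1)\rceil$, and let $E_n$ be the event that this block contains only 1s. Under $\theta_0$ these events are independent, and their probabilities satisfy $p_n\to0$ and $\sum_np_n=\infty$. Let $\theta_n=\theta_0(\cdot\,|E_n)$ and $\mathcal M=A=\{\theta_0,\theta_1,\dots\}$.

Since $\theta_n\to\theta_0$, the set $A$ is compact. So every limit of finite mixtures is a countable mixture of laws. All rivals are therefore zero, and the model is demarcated.

Let $\{G_1,G_2,\dots\}$ be a countable algebra of events. The functions $(1_{E_n}-p_n)/\sqrt{p_n(1-p_n)}$ are orthonormal in $L^2(\theta_0)$. Bessel's inequality gives $\sum_np_n(\theta_n(G_i)-\theta_0(G_i))^2\le1$ for every $i$. Hence the numbers

$$r_n=\sum_i2^{-i}\big(\theta_n(G_i)-\theta_0(G_i)\big)^2$$

satisfy $\sum_np_nr_n\le1$, and so $\liminf_nr_n=0$. Choose an increasing sequence $n_k$ with $r_{n_k}\to0$ and $\sum_kp_{n_k}<\infty$.

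The charge $R=\operatorname{Lim}_k\theta_{n_k}$ agrees with $\theta_0$ on every $G_i$ and on $\mathcal F$. It gives probability 1 to each event $\bigcup_{k\ge j}E_{n_k}$. The $m$-probabilities of these events tend to zero because $m\ll\theta_0$. So $R$ is thin, $R^\sigma=\theta_0\ll m$, and $\kappa(R)=1$. The view $\frac12m+\frac12R$ is thus σ-additive on the given algebra but is not inductive. QED
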